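# A Complexity Trichotomy for Grassmannian Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the worst-case complexity of averaging subspaces, both on one machine and over a network. Fix a dimension $K$ and any Hölder continuous loss of the principal angles. An average of $M$ subspaces of dimension $K$ in $\mathbb R^N$ is a minimizer of the mean loss, sought to accuracy $\varepsilon$. There are three cases, determined by the loss as a function of the squared cosines of the angles. An affine loss gives the induced arithmetic mean, which takes polynomial time and $\tilde O(N^2)$ bits per link. A polynomial loss of degree $d\ge2$ is NP-hard under randomized reductions and takes $\tilde\Theta(N^{2d})$ bits per link on a cycle. For every other loss, $\mathrm{poly}(N,\log M,\log(1/\varepsilon))$ bits per link do not suffice on a cycle, and the randomized Exponential Time Hypothesis excludes even time $2^{O(N)}\mathrm{poly}(M,1/\varepsilon)$. Under that hypothesis, the induced arithmetic mean is therefore the only average in this class computable in polynomial time. The communication bounds are unconditional.

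## 1 Introduction

Many data sets in vision, signal processing and statistics are collections of subspaces, and summarizing them requires an average on the Grassmannian. The usual recipe is to choose a loss between two subspaces and minimize its sum over the data. The squared geodesic distance gives the Fréchet mean, and the squared chordal distance gives the induced arithmetic mean (IAM) of Sarlette & Sepulchre (2009). Other distances (Ye & Lim, 2016) and robust variants (Marrinan et al., 2014; Mankovich et al., 2022) give many more averages.

Ancelin et al. (2024) design fast centralized and decentralized algorithms for the IAM. They select this average in the belief that it admits the most efficient algorithm. The belief raises a question about all the other choices. Is there some loss, perhaps more robust or closer to the geodesic distance, whose average is also efficiently computable?

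We answer this question for every fixed $K$ and every Hölder continuous loss of the principal angles. Under the randomized Exponential Time Hypothesis (ETH), only the IAM has a polynomial-time algorithm. Unconditionally, only the IAM can be computed with $\tilde O(N^2)$ bits per link on every connected network. The other averages fall into two classes, and time and communication separate them at the same place.

| Loss, in the squared cosines | Time | Bits per link on a cycle |
|---|---|---|
| Degree 1 (the IAM) | polynomial | $\tilde O(N^2)$ |
| Degree $d\ge2$ | NP-hard; $2^{O(N)}\mathrm{poly}(M,\log\frac1\varepsilon)$ for rational coefficients | $\tilde\Theta(N^{2d})$ |
| Not a polynomial | not $2^{O(N)}\mathrm{poly}(M,\frac1\varepsilon)$, under ETH | not $\mathrm{poly}(N,\log M,\log\frac1\varepsilon)$ |

Here a tilde hides a factor $\log(NM/\varepsilon)$, and reductions are randomized. The lower bounds persist when the output may be off by $18^\circ$ in every principal angle. They are worst-case bounds, proved on widely spread data, and they do not apply under a promise that the data are clustered.

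We also prove NP-hardness for the averages defined by the standard subspace distances. NP-hardness cannot extend to all non-affine losses, because we exhibit a smooth one with a quasi-polynomial algorithm.

## 2 Related Work

The IAM is a leading eigenspace, so methods for decentralized principal component analysis apply to it (Ye & Zhang, 2021; Aguié et al., 2026). Guarantees for the Fréchet mean typically assume that the data lie in a small ball (Afsari et al., 2013).

Hardness is known for several particular objectives. These include $\ell_p$ subspace approximation for $p>2$ (Guruswami et al., 2012) and for $1\le p<2$ (Clarkson & Woodruff, 2015), and general quadratic programs on the Grassmannian (Lai et al., 2024; Tang et al., 2026). Closest to our problem, Mixon et al. (2026) prove that the Fréchet mean in $\mathbb R^d/\pm$ is NP-hard, and Peregudin (2026) finds sharp approximation thresholds for power means of subspace volumes, including for projector data. Each of these works treats a specific family of objectives. We treat an arbitrary loss, for which no formula is available to the reduction.

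Divisions between polynomial and non-polynomial kernels appear in subspace sketching (Li et al., 2020) and in computations with kernel matrices (Alman et al., 2020). Like the former, we use the spectrum of a kernel to encode information in a data set. We also borrow the grouping of Boolean variables into a large alphabet (Traxler, 2008). Our two main new tools are a lower bound on the spectrum of an arbitrary non-polynomial loss (Lemma 1) and an embedding of general polynomial optimization into any single harmonic component of degree at least two (Lemma 6).

## 3 Background

### 3.1 Averaging Subspaces

We identify a point of $\mathrm{Gr}(N,K)$ with its orthogonal projector $P=UU^\top$ and use the Frobenius metric. Let $c(P,Q)\in[0,1]^K$ list the squared cosines of the principal angles $\theta_i$ between $P$ and $Q$. Every orthogonally invariant function of a pair is a symmetric function of $c$.

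A **loss** is a symmetric, Hölder continuous function $\rho:[0,1]^K\to\mathbb R$ with $\rho(1,\dots,1)<\rho(0,\dots,0)$. Hölder continuity in $c$ and in $\theta$ are equivalent. We write $\rho(P,Q)=\rho(c(P,Q))$ and

$$F(P)=\frac1M\sum_{m=1}^M\rho(P,P_m).$$

An $\varepsilon$-minimizer of a function is a point whose value is within $\varepsilon$ of the minimum. For $0<\varepsilon\le1/2$, an **$\varepsilon$-average** is an $\varepsilon$-minimizer of $F$. A **rough $\varepsilon$-average** is a subspace whose principal angles with some $\varepsilon$-average are all at most $\pi/10$.

A loss of degree one equals $a-b\operatorname{tr}(PQ)$ with $b>0$. Its minimizers are the leading eigenspaces of $\frac1M\sum_mP_m$, that is, the IAM.

Throughout, $K$ and $\rho$ are fixed, and constants may depend on them. Subspaces are given by rational bases, and running times omit a factor polynomial in the input length. Algorithms may be randomized, with success probability $2/3$. By **ETH** we mean the randomized form of the hypothesis of Impagliazzo & Paturi (2001): for some $\delta>0$, no randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\delta v})$. It implies $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

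### 3.2 Averaging over a Network

In the decentralized setting, agent $m$ holds $P_m$ and sends bits to its neighbors in a connected graph. We allow unlimited local computation, shared randomness and any number of rounds. One designated agent must produce the output. A *bisection* is a partition of the agents into two equal halves. A cycle of even length has a bisection crossed by only two links.

### 3.3 Harmonic Analysis on the Grassmannian

Let $\lambda=(\lambda_1\ge\dots\ge\lambda_K\ge0)$ be a partition, with $|\lambda|=\sum_i\lambda_i$ and $\lambda_{K+1}=0$. For a $K\times K$ matrix $Y$ with leading principal blocks $Y_{[j]}$, put $\Delta_\lambda(Y)=\prod_j(\det Y_{[j]})^{\lambda_j-\lambda_{j+1}}$.

Let $N>2K$ and give $\mathrm{Gr}(N,K)$ the uniform probability measure. We use the following classical facts (James & Constantine, 1974; Strichartz, 1975; Bachoc et al., 2002).

- **(H1)** $L^2(\mathrm{Gr}(N,K))=\bigoplus_\lambda H_\lambda$, where the $H_\lambda$ are inequivalent irreducible representations of $SO(N)$ of highest weight $2\lambda$. The polynomials of degree at most $j$ in $P$ form $\bigoplus_{|\lambda|\le j}H_\lambda$.
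- **(H2)** If $A\in\mathbb C^{N\times K}$ and $A^\top A=0$, then $\operatorname{Re}\Delta_\lambda(A^\top PA)\in H_\lambda$.
- **(H3)** The reproducing kernel of $H_\lambda$ is a symmetric polynomial of degree $|\lambda|$ in $c(P,Q)$.

By Schur's lemma there are real **multipliers** $\hat\rho_\lambda(N)$ such that

$$\int\rho(P,Q)\,h(Q)\,dQ=\hat\rho_\lambda(N)\,h(P)\qquad(h\in H_\lambda).\tag{1}$$

Fix $P_0=U_0U_0^\top$ and let $\rho_\lambda$ be the component of $\rho(P_0,\cdot)$ in $H_\lambda$. It is $\hat\rho_\lambda(N)$ times the reproducing kernel, so

$$\|\rho_\lambda\|_2^2=\hat\rho_\lambda(N)^2\dim H_\lambda,\qquad \dim H_\lambda\le N^{O(|\lambda|)}.\tag{2}$$

For uniform $Q$, the matrix $X=U_0^\top QU_0$ has eigenvalues $c(P_0,Q)$. It has the matrix beta density (Muirhead, 1982, §3.3)

$$b_N^{-1}(\det X)^{-1/2}\det(I-X)^{(N-2K-1)/2}\quad\text{on }\mathcal D=\{0\prec X\prec I\}.\tag{3}$$

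The normalizing constant $b_N$ decreases with $N$.

For $\ell\ge K$, let $\mathcal P_\lambda$ be the real span of the polynomials $W\mapsto\Delta_\lambda(A^\top WA)$, $A\in\mathbb R^{\ell\times K}$, on symmetric $\ell\times\ell$ matrices. Let $J_\lambda$ be the zonal polynomial, normalized by $J_\lambda(I_K)=1$. It has the following properties (Muirhead, 1982, §7.2; Macdonald, 1995, §§VI.10, VII.3).

- **(Z1)** $J_\lambda$ is a homogeneous symmetric polynomial of degree $|\lambda|$ in the eigenvalues, with rational coefficients, and is unchanged by appending zero eigenvalues. The coefficient of a monomial is positive if its sorted exponent is dominated by $\lambda$, and is zero otherwise.
- **(Z2)** $W\mapsto J_\lambda(\Sigma W)$ belongs to $\mathcal P_\lambda$ for every real symmetric $\Sigma$.
- **(Z3)** In $K$ variables, $J_\lambda$ is an eigenfunction of $\sum_iy_i^2\partial_i^2+\sum_{i\ne j}\frac{y_i^2}{y_i-y_j}\partial_i$ with eigenvalue $\sum_i\lambda_i(\lambda_i-i)+|\lambda|(K-1)$.

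## 4 Methods

### 4.1 Motivation

Suppose that the data are drawn from the density $1+h$, where $h\in H_\lambda$ and $|h|\le1$. By (1), the expected objective is a constant plus $\hat\rho_\lambda(N)h$. An algorithm that averages accurately enough therefore minimizes $h$.

For the IAM, all multipliers with $|\lambda|\ge2$ vanish, so only eigenspace problems arise. We show that any single $H_\lambda$ with $|\lambda|\ge2$ can express the minimization of an arbitrary form of degree $2|\lambda|$ on a sphere.

A non-polynomial loss has nonzero multipliers of arbitrarily high degree. They may be exponentially small in $N$, as happens for truncated losses. However, the exponential rate can be bounded independently of the degree, whereas the exponential cost of minimizing a form grows with the degree under ETH. This comparison gives part (c) of the first theorem. All proofs are in the appendix.

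**Theorem 1 (time).** *Let $\rho$ be a loss.*

*(a) If $\rho$ has degree one, an $\varepsilon$-average can be computed in time $\mathrm{poly}(N,M,\log(1/\varepsilon))$.*

*(b) If $\rho$ is a polynomial of degree at least two, a rough $\varepsilon$-average cannot be computed in time $\mathrm{poly}(N,M,1/\varepsilon)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If its coefficients are rational, an $\varepsilon$-average can be computed in time $2^{O(N)}\mathrm{poly}(M,\log(1/\varepsilon))$.*

*(c) If $\rho$ is not a polynomial, a rough $\varepsilon$-average cannot be computed in time $2^{O(N)}\mathrm{poly}(M,1/\varepsilon)$ unless ETH fails.*

**Theorem 2 (communication).** *Let $\rho$ be a loss.*

*(a) If $\rho$ is a polynomial of degree $d$, an $\varepsilon$-average can be computed on any connected graph with $O(N^{2d}\log(NM/\varepsilon))$ bits per link.*

*(b) If $\rho$ is a polynomial of degree $d\ge2$, then for all large $N$ there are $M,1/\varepsilon\le N^{O(1)}$, with $M$ even, for which the following holds. For every graph and every bisection, any protocol for a rough $\varepsilon$-average sends $\Omega(N^{2d})$ bits across the bisection in the worst case.*

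*(c) If $\rho$ is not a polynomial, then for every $d\ge2$ the lower bound in (b) holds for infinitely many $N$, with $M,1/\varepsilon\le2^{O(N)}$. In particular, $\mathrm{poly}(N,\log M,\log(1/\varepsilon))$ bits per link do not suffice on a cycle.*

A weaker hypothesis than ETH rules out polynomial time for most losses in use. Say that $\rho$ has **finite order** if there are a symmetric affine function $\rho_0$, a number $\gamma>0$ and a non-affine function $g$ such that

$$u^{-\gamma}(\rho-\rho_0)(uc)\to g(c)\quad\text{uniformly on }[0,1]^K\text{ as }u\downarrow0.\tag{4}$$

**Theorem 3.** *If a loss has finite order, a rough $\varepsilon$-average cannot be computed in time $\mathrm{poly}(N,M,1/\varepsilon)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

### 4.2 The Reduction

All three theorems use one reduction. Fix integers $d\ge2$ and $a\ge1$. An instance of $\mathrm{Gap}(d,a)$ is a rational form $f$ of degree $2d$ in $n-1$ variables, with coefficients of magnitude at most $n^a$. It is a YES instance if its minimum on the unit sphere is at most $0$, and a NO instance if that minimum is at least $n^{-a}$.

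Lemma 6 turns $f$ into a function $h_f\in H_\lambda$, with $|h_f|\le B=n^{O(1)}$. The position of its near-minimizers relative to a fixed plane, with projector $E$, reveals the answer.

> **Algorithm 1** Deciding Gap by averaging
>
> **Input:** $f$; a partition $\lambda$ with $|\lambda|\ge d$; $N\ge2nK$; $\sigma\in\{\pm1\}$; $\mu\in(0,1]$
>
> 1. Construct $h_f$, $B$ and $E$ by Lemma 6.
> 2. Set $\varepsilon=\mu/(3B^2)$ and $M=2\lceil N\varepsilon^{-3}\rceil$.
> 3. Draw $P_1,\dots,P_M$ independently from the density $1+\sigma h_f/B$.
> 4. Compute a rough $\varepsilon$-average $\hat P$.
>
> **Output:** YES if $\|\hat PE\|_F<1/2$, and NO otherwise

The reduction never evaluates $\rho$. Lemma 7 shows that it is correct whenever $\sigma\hat\rho_\lambda(N)\ge\mu$.

## 5 Examples

### 5.1 Standard Distances

Since $\theta_i=\pi/2-\sqrt{c_i}+O(c_i^{3/2})$, the following losses have finite order. Here $p>0$.

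| Distance | Loss | $g$, up to a nonzero factor |
|---|---|---|
| Geodesic | $(\sum\theta_i^2)^{p/2}$ | $\sum\sqrt{c_i}$ |
| Chordal, $p\ne2$ | $(\sum\sin^2\theta_i)^{p/2}$ | $(\sum c_i)^2$ |
| Procrustes | $(\sum(1-\cos\theta_i))^{p/2}$ | $\sum\sqrt{c_i}$ |
| Largest angle | $(\max\theta_i)^p$ | $\min\sqrt{c_i}$ |
| Fubini–Study | $(\arccos\prod\cos\theta_i)^p$ | $\prod\sqrt{c_i}$ |
| Binet–Cauchy, $K\ge2$ | $(1-\prod\cos^2\theta_i)^{p/2}$ | $\prod c_i$ |

Theorem 3 applies to all of them. Losses that are constant near orthogonality, such as Tukey's biweight with a small cutoff, do not have finite order. They are covered by Theorems 1(c) and 2(c).

### 5.2 An Average of Intermediate Complexity

**Proposition 4.** *For $K=1$ and $\rho(c)=-e^{-1/c}$, an $\varepsilon$-average can be computed in time $\mathrm{poly}(N)\exp(\log^{O(1)}(M/\varepsilon))$.*

This loss is smooth and strictly increasing in the angle. Under ETH, its average at inverse-polynomial accuracy is neither computable in polynomial time nor NP-hard. The finite-order hypothesis of Theorem 3 therefore cannot simply be dropped from the NP-hardness claim.

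## References

- B. Afsari, R. Tron, R. Vidal. On the convergence of gradient descent for finding the Riemannian center of mass. *SIAM J. Control Optim.*, 2013.
- P. Aguié, M. Even, L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.
- J. Alman, T. Chu, A. Schild, Z. Song. Algorithms and hardness for linear algebra on geometric graphs. *FOCS*, 2020.
- B. Ancelin, A. Saad-Falcon, K. Ancelin, J. Romberg. Rapid Grassmannian averaging with Chebyshev polynomials. arXiv:2410.08956, 2024.
- C. Bachoc, R. Coulangeon, G. Nebe. Designs in Grassmannian spaces and lattices. *J. Algebraic Combin.*, 2002.
- S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. 2006.
- K. Clarkson, D. Woodruff. Input sparsity and hardness for robust subspace approximation. *FOCS*, 2015.
- V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *SODA*, 2012.
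- R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 2001.
- A. James, A. Constantine. Generalized Jacobi polynomials as spherical functions of the Grassmann manifold. *Proc. London Math. Soc.*, 1974.
- B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.
- Z. Lai, L.-H. Lim, K. Ye. Grassmannian optimization is NP-hard. arXiv, 2024.
- J. Lee, J. Li, C. Musco, J. Phillips, W. M. Tai. Finding an approximate mode of a kernel density estimate. *ESA*, 2021.
- Y. Li, R. Wang, D. Woodruff. Tight bounds for the subspace sketch problem with applications. *SODA*, 2020.
- G. Lorentz. *Bernstein Polynomials*. 1953.
- I. Macdonald. *Symmetric Functions and Hall Polynomials*, 2nd ed. 1995.
- N. Mankovich, E. King, C. Peterson, M. Kirby. The flag median and FlagIRLS. *CVPR*, 2022.
- T. Marrinan et al. Finding the subspace mean or median to fit your need. *CVPR*, 2014.
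- D. Mixon, T. Needham, N. Willey. Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191, 2026.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*. 1982.
- A. Peregudin. Sharp approximation thresholds for power means of common-subspace volumes. arXiv:2610.39148, 2026.
- A. Sarlette, R. Sepulchre. Consensus optimization on manifolds. *SIAM J. Control Optim.*, 2009.
- R. Strichartz. The explicit Fourier decomposition of $L^2(SO(n)/SO(n-m))$. *Canad. J. Math.*, 1975.
- T. Tang, Y. Khoo, Z. Lai, L.-H. Lim. Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time. arXiv:2611.37748, 2026.
- P. Traxler. The time complexity of constraint satisfaction. *IWPEC*, 2008.
- H. Ye, T. Zhang. DeEPCA: decentralized exact PCA with linear convergence rate. *JMLR*, 2021.
- K. Ye, L.-H. Lim. Schubert varieties and distances between subspaces of different dimensions. *SIAM J. Matrix Anal. Appl.*, 2016.

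## Appendix A: Auxiliary Theorems

In the first two lemmas we regard $\rho$ as a function of the matrix $X$ in (3). It is a polynomial in $X$ exactly when it is a polynomial in $c$, and the degrees agree. By (H1) and (H3), its projection onto the polynomials in $X$ of degree at most $j$ is $\sum_{|\lambda|\le j}\rho_\lambda$.

**Lemma 1.** *If $\rho$ is not a polynomial, there is a constant $\kappa$ with the following property. For every $d$ there is $d'$ such that, for all large $n$, some $N\in[n,\kappa n]$ and some $\lambda$ with $d\le|\lambda|\le d'$ satisfy $|\hat\rho_\lambda(N)|\ge e^{-\kappa n}$. The constant $\kappa$ does not depend on $d$.*

*Proof.* Put $t(X)=\det(I-X)$ and $\mathcal D_s=\{X\in\mathcal D:t(X)>s\}$. These sets are convex and increase to $\mathcal D$ as $s\downarrow0$. If $\rho$ were a polynomial on each of them, these polynomials would coincide. So we can fix $s\in(0,1)$ such that $\rho$ is not a polynomial on $\mathcal D_s$.

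Given $d$, some partial derivative $\partial$ of order $d$ has $\partial\rho\ne0$ on $\mathcal D_s$ as a distribution. Let $\omega=(\det X)^{d+1/2}t^{d+1}$. Its derivatives up to order $d$ vanish at the boundary of $\mathcal D$. The functional

$$T(\phi)=\int_{\mathcal D}\rho\;\partial(\phi\,\omega)\,dX$$

is continuous on $C^d(\overline{\mathcal D})$, and $T(\phi)\ne0$ for some $\phi\in C_c^\infty(\mathcal D_s)$. Choose a smooth $\psi:[0,1]\to[0,1]$ that vanishes on $[0,s]$ and satisfies $\phi\,\psi(t)=\phi$. Approximating $\phi$ in $C^d$ gives a polynomial $r(X)$ with $T(r\,\psi(t))\ne0$.

The Bernstein polynomials

$$\psi_L(t)=\sum_{k=0}^L\psi(k/L)\binom Lk t^k(1-t)^{L-k}$$

converge to $\psi$ in $C^d[0,1]$ (Lorentz, 1953, §1.8). They contain only powers $t^j$ with $sL<j\le L$, and their coefficients have absolute sum at most $3^L$. Hence, for every large $L$, some $j\in(sL,L]$ satisfies $|T(rt^j)|=\Omega(3^{-L})$.

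By the product rule,

$$\partial(rt^j\omega)=q_j(X)\,(\det X)^{-1/2}t^j,$$

where $q_j$ is a polynomial of degree at most $d'=\deg r+2K(d+1)$ with coefficients $O(j^d)$. Take $N=2K+1+2j$. By (3),

$$|\mathbb E[\rho q_j]|=|T(rt^j)|/b_N=\Omega(3^{-L}).$$

Integration by parts shows that $q_j$ is orthogonal to every polynomial in $X$ of degree less than $d$. Therefore

$$\mathbb E[\rho q_j]=\sum_{d\le|\lambda|\le d'}\mathbb E[\rho_\lambda q_j].$$

By Cauchy–Schwarz and (2), one of these $\lambda$ has $|\hat\rho_\lambda(N)|\ge3^{-L}L^{-O(1)}\ge4^{-L}$ for large $L$. Take $L=\lceil n/s\rceil$ and $\kappa=3/s$. ∎

**Lemma 2.** *Suppose that (4) holds, where $\rho_0$ is a symmetric polynomial of degree less than $d$ and $g$ is not a polynomial of degree less than $d$. Then there are $d'$ and $C$ such that, for all large $N$, some $\lambda$ with $d\le|\lambda|\le d'$ satisfies $|\hat\rho_\lambda(N)|\ge N^{-C}$.*

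*Proof.* By (3), the density of $S=NX$ converges pointwise to the Wishart density proportional to $(\det S)^{-1/2}e^{-\operatorname{tr}S/2}$. For large $N$ it is bounded by a constant times $(\det S)^{-1/2}e^{-\operatorname{tr}S/4}$.

The function $g$ is homogeneous of degree $\gamma$, and we extend it accordingly. The functions $g_N(S)=N^\gamma(\rho-\rho_0)(S/N)$ converge pointwise to $g$ and are $O(\|S\|^\gamma)$ uniformly in $N$.

The Wishart law has exponential moments, so polynomials are dense in its $L^2$ space. Thus for some $d'\ge d$, the function $g$ is strictly closer to the polynomials of degree at most $d'$ than to those of degree less than $d$. Both distances are continuous functions of finitely many inner products. By dominated convergence, the corresponding distances for $g_N$ under the law of $NX$ converge to them. Subtracting the squared distances gives

$$N^{2\gamma}\sum_{d\le|\lambda|\le d'}\|\rho_\lambda\|_2^2=\Omega(1).$$

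Now apply (2). ∎

Lemma 2 applies with $d=2$ to every loss of finite order. It also applies to a polynomial loss of degree $d$, with $g$ its part of top degree.

**Lemma 3 (penalties).** *Let $\mathcal Y\subseteq\mathcal X$ be nonempty compact metric spaces, let $R\ge1$, and let $0<\xi\le1$. Let $p\ge0$ be continuous, vanish on $\mathcal Y$, and satisfy $\operatorname{dist}(x,\mathcal Y)\le Rp(x)^\alpha$ for some $\alpha>0$. Let $\phi$ be $R$-Lipschitz with $|\phi|\le R$. If $\Lambda\ge3R(R^2/\xi)^{1/\alpha}$, then*

$$\min_{\mathcal Y}\phi-\xi\le\min_{\mathcal X}(\Lambda p+\phi)\le\min_{\mathcal Y}\phi,$$

*and every $\xi$-minimizer of $\Lambda p+\phi$ is within $\xi$ of a $2\xi$-minimizer of $\phi|_{\mathcal Y}$.*

*Proof.* The upper bound is immediate. A $\xi$-minimizer $x$ has $\Lambda p(x)\le3R$, so it is within $\xi/R$ of some $y\in\mathcal Y$. Then $\phi(y)\le\Lambda p(x)+\phi(x)+\xi$, which gives the other claims. ∎

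We now construct two penalties from the same partition $\lambda$, with $D=|\lambda|\ge2$. Constants may depend on $\lambda$. Let $n\ge2$, $\ell=nK$ and $N\ge2\ell$, and put

$$\Gamma=\begin{bmatrix}I_\ell\\ iI_\ell\\0\end{bmatrix}\in\mathbb C^{N\times\ell},\qquad Z=\Gamma^\top U,\qquad W=ZZ^\top=\Gamma^\top P\,\Gamma .$$

Since $\Gamma^\top\Gamma=0$, fact (H2) gives

$$\operatorname{Re}q(W)\in H_\lambda\quad\text{for every }q\in\mathcal P_\lambda.\tag{5}$$

The first penalty confines the problem to a smaller real Grassmannian.

**Lemma 4.** *The function $p_1(P)=1-\operatorname{Re}J_\lambda(W)$ is nonnegative. Its zero set $\mathcal Y_1$ has the following properties.*

*(i) For $P\in\mathcal Y_1$, the matrix $P'=ZZ^*$ lies in $\mathrm{Gr}(\ell,K)$, and $q(W)=q(P')$ for every $q\in\mathcal P_\lambda$. Every $P'\in\mathrm{Gr}(\ell,K)$ arises in this way.*

*(ii) $\operatorname{dist}(P,\mathcal Y_1)\le Cp_1(P)^\alpha$, where $C,\alpha>0$ do not depend on $n$ or $N$.*

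*Proof.* For a unit vector $v\in\mathbb C^\ell$, the real and imaginary parts $v_1,v_2$ of $\Gamma v$ are orthonormal. Hence

$$\operatorname{Re}v^\top Wv=v_1^\top Pv_1-v_2^\top Pv_2\le1.$$

By Takagi's factorization, $\|W\|_2\le1$. As $W$ has rank at most $K$, its eigenvalues are zeros together with $\zeta_1,\dots,\zeta_K$ in the closed unit disc. By (Z1), $J_\lambda(W)$ is a convex combination of monomials in the $\zeta_i$. So $p_1\ge0$, with equality only if each of these monomials equals $1$.

(i) Suppose that $p_1(P)=0$. Every $\zeta_i$ occurs in some monomial, so $|\zeta_i|=1$. Then $\sum|\zeta_i|^2=K\ge\|W\|_F^2$, and $W$ is normal by Schur's inequality. Its range equals the range of $W^*=\overline W$, so it has a real orthonormal basis $U'$. Thus $W=U'SU'^\top$ with $S$ unitary.

Write $Z=U'Y$. Then $YY^\top=S$ gives $|\det Y|=1$, while $\|Y\|_F^2=\|Z\|_F^2\le K$. By the AM–GM inequality $Y$ is unitary, so $P'=U'U'^\top$.

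If $\lambda_1>\lambda_K$, the exponents $\lambda$ and $\lambda-e_1+e_K$ both occur in $J_\lambda$, together with their permutations. Comparing the corresponding monomials shows that all $\zeta_i$ equal one number $\zeta$, with $\zeta^D=1$. Then $W=\zeta P'$ and $q(W)=q(P')$.

If $\lambda_1=\lambda_K$, then $\Delta_\lambda=\det^{\lambda_1}$ and $(\det S)^{\lambda_1}=1$. Therefore $\Delta_\lambda(A^\top WA)=\Delta_\lambda(A^\top P'A)$ for all $A$, and again $q(W)=q(P')$.

Finally, $P=P'\oplus0$ lies in $\mathcal Y_1$ and realizes any given $P'$.

(ii) The function $p_1$ is invariant under $O(\ell)\times O(N-2\ell)$, where $O(\ell)$ acts simultaneously on the first two coordinate blocks. This group moves any subspace into the span of $2K$ coordinates from each of those blocks and at most $K$ from the third. On the Grassmannian of that span, $p_1$ is one of finitely many fixed polynomials, each with a nonempty zero set. The claim is the Łojasiewicz inequality for these polynomials. ∎

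The second penalty confines the problem to a copy of the sphere, up to sign.

**Lemma 5.** *Identify $\mathbb R^\ell$ with $\mathbb R^n\otimes\mathbb R^K$. There are a continuous map $x\mapsto P_x$ from the unit sphere of $\mathbb R^n$ to $\mathrm{Gr}(\ell,K)$, a polynomial $p_2\in\mathcal P_\lambda$, and a linear map $f\mapsto q_f$ from forms of degree $2D$ on $\mathbb R^n$ to $\mathcal P_\lambda$, such that:*

*(i) $p_2(P_x)=0$, and $\min_x\|P-P_x\|_F^2\le4p_2(P)$ for all $P\in\mathrm{Gr}(\ell,K)$;*

*(ii) $q_f(P_x)=f(x)$, and the diagonal entry of $P_x$ at $e_n\otimes e_1$ is $x_n^2$.*

*The polynomial $p_2$ and the linear map have rational coefficients of size $n^{O(1)}$, computable in polynomial time.*

*Proof.* Call a function on $\mathrm{Gr}(\ell,K)$ *available* if it is the restriction of an element of $\mathcal P_\lambda$. For symmetric $G$, (Z2) shows that every coefficient in $s$ of

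$$J_\lambda((I+sG)P)=J_\lambda(I_K+sU^\top GU)$$

is available. The first two coefficients are $1$ and $(D/K)\operatorname{tr}(GP)$. So affine functions are available.

*Case 1: $\lambda$ has one nonzero part.* Let $\Pi$ project onto the span of $e_1\otimes e_2,\dots,e_1\otimes e_K$. Put $\Pi'=\Pi+I_n\otimes e_1e_1^\top$ and $P_x=\Pi+xx^\top\otimes e_1e_1^\top$. Take

$$p_2(P)=2K-1-\operatorname{tr}((\Pi+\Pi')P)=\|(I-P)\Pi\|_F^2+\|(I-\Pi')P\|_F^2.$$

This vanishes at each $P_x$. The range of any $P$ contains a unit vector $v$ with $\Pi v=0$, and $\|(I-\Pi')v\|^2\le p_2(P)$. So $\langle v,x\otimes e_1\rangle^2\ge1-p_2(P)$ for some unit $x$. Hence $\operatorname{tr}(PP_x)\ge K-2p_2(P)$, which proves (i).

*Case 2: $\lambda$ has at least two nonzero parts.* Let $j_{11}$ and $j_{12}$ be the second partial derivatives of $J_\lambda$ at $(1,\dots,1)$. Euler's identity and (Z3), evaluated at this point, give

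$$Kj_{11}+K(K-1)j_{12}=D(D-1),\qquad Kj_{11}+\tbinom K2(j_{11}-j_{12})=\sum_i\lambda_i(\lambda_i-i).$$

Subtracting,

$$\tbinom K2(3j_{12}-j_{11})=D(D-1)-\sum_i\lambda_i(\lambda_i-i)>0.$$

The quadratic term of $J_\lambda(I_K+Y)$ has the symmetric bilinear form

$$\beta(Y,Y')=\tfrac12j_{12}\operatorname{tr}Y\operatorname{tr}Y'+\tfrac12(j_{11}-j_{12})\operatorname{tr}(YY').$$

By polarization, $\beta(U^\top GU,U^\top G'U)$ is available. For $u=U^\top y$, $v=U^\top z$ and $Y=(uv^\top+vu^\top)/2$, we have

$$\beta(uu^\top,vv^\top)-\beta(Y,Y)=\tfrac14(3j_{12}-j_{11})\big(\|u\|^2\|v\|^2-\langle u,v\rangle^2\big).$$

Thus every minor $(y^\top Py)(z^\top Pz)-(y^\top Pz)^2$ is available.

Let $w\in\mathbb R^n$ be standard Gaussian and set $P^w=(w\otimes I_K)^\top P(w\otimes I_K)$. Write $s_2$ for the sum of the principal $2\times2$ minors. Put

$$P_x=xx^\top\otimes I_K,\qquad p_2(P)=3\tbinom K2-\mathbb E\,s_2(P^w).$$

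Then $p_2$ is available, and $p_2(P_x)=0$ because $\mathbb E\langle w,x\rangle^4=3$.

Define $\Sigma\succeq0$ by $w^\top\Sigma w=\operatorname{tr}(P^w)/K$, so that $\operatorname{tr}\Sigma=1$. Maclaurin's inequality gives

$$\mathbb E\,s_2(P^w)\le\tbinom K2\,\mathbb E(w^\top\Sigma w)^2=\tbinom K2(1+2\operatorname{tr}\Sigma^2).$$

Hence $p_2(P)\ge K(K-1)(1-\|\Sigma\|_2)$. For a leading unit eigenvector $x$ of $\Sigma$, we have $\|P-P_x\|_F^2=2K(1-\|\Sigma\|_2)$. This proves (i).

In both cases $\Delta_\lambda((y\otimes I_K)^\top P_x(y\otimes I_K))=\langle y,x\rangle^{2D}$ for $y\in\mathbb R^n$. So (ii) holds with

$$q_f(W)=\frac1{(2D)!}\,f(\partial_y)\,\Delta_\lambda\big((y\otimes I_K)^\top W(y\otimes I_K)\big).$$

All these constructions expand polynomials of bounded degree in $O(n^2)$ variables or take Gaussian moments of order four. This gives the last claim. ∎

On the unit sphere, a polynomial whose terms have even degree at most $2D$ equals a form of degree $2D$: multiply each term by a power of $\|x\|^2$. We use this identification below.

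**Lemma 6 (embedding).** *Fix $d\ge2$, $a\ge1$ and $\lambda$ with $|\lambda|\ge d$. For large $n$ and $N\ge2nK$, one can compute in polynomial time an integer $B$ with $n\le B\le n^{O(1)}$, a rank-two projector $E$, and an affine map $f\mapsto h_f\in H_\lambda$ with the following properties.*

*(i) $|h_f|\le B$ for every form $f$ of degree $2d$ in $n-1$ variables with coefficients bounded by $n^a$.*

*(ii) Every $(1/B)$-minimizer $P$ of $h_f$ has $\|PE\|_F\le0.04$ if $f$ is a YES instance of $\mathrm{Gap}(d,a)$, and $\|PE\|_F\ge0.99$ if it is a NO instance.*

*Proof.* Let $\eta=n^{-a}\le1/D$. For a unit vector $x=(x',x_n)$, put $s=\|x'\|^2=1-x_n^2$ and

$$\tilde f(x)=s^{D-d}f(x')+s(1-s)+\tfrac\eta2(1-s).$$

In a YES instance with minimum $f_*\le0$, we have $\tilde f\ge f_*+\frac\eta2(1-s)$, and the value $f_*$ is attained. In a NO instance, the inequality $\eta s^D+s(1-s)\ge\eta s$ gives $\tilde f\ge\frac\eta2+\frac\eta2s$, and the value $\eta/2$ is attained.

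Let $\xi=10^{-4}\eta$. Every $4\xi$-minimizer of $\tilde f$ then has $x_n^2\le0.0008$ in the first case and $x_n^2\ge0.9992$ in the second.

Define

$$q=q_{\tilde f}+\Lambda_2p_2,\qquad h_f(P)=\operatorname{Re}\big(q(W)-\Lambda_1J_\lambda(W)\big).$$

By (5), $h_f\in H_\lambda$, and it differs from $\Lambda_1p_1+\operatorname{Re}q(W)$ by a constant. Choose $\Lambda_2$ by Lemma 3 for the penalty $p_2$ and tolerance $2\xi$. Then choose $\Lambda_1$ by Lemma 3 for the penalty $p_1$ and tolerance $\xi$. The sup norms and Lipschitz constants involved are $n^{O(1)}$ uniformly in $f$, so both numbers can be taken to be fixed powers of $n$. Take $B\ge1/\xi$ to be a power of $n$ for which (i) holds.

A $\xi$-minimizer $P$ of $h_f$ is within $\xi$ of a point of $\mathcal Y_1$ whose projector $P'$ is a $2\xi$-minimizer of $q$ on $\mathrm{Gr}(\ell,K)$. In turn, $P'$ is within $2\xi$ of some $P_x$, where $x$ is a $4\xi$-minimizer of $\tilde f$.

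Let $j$ be the index of $e_n\otimes e_1$, and let $E$ project onto coordinates $j$ and $\ell+j$. Then $\|PE\|_F^2=\operatorname{tr}(PE)=(ZZ^*)_{jj}$. By Lemmas 4(i) and 5(ii), this differs from $x_n^2$ by at most $(\sqrt2+2)\xi<0.0004$. Claim (ii) follows. ∎

**Lemma 7 (reduction).** *If $\sigma\hat\rho_\lambda(N)\ge\mu$ and $n$ is large, Algorithm 1 is correct with probability at least $0.6$. The same holds if $f=(f_1+f_2)/2$, the coefficients of each $f_i$ are bounded by $n^a$, and half of the data are drawn using each $h_{f_i}$. Apart from step 4, the algorithm takes time $\mathrm{poly}(n,M)$.*

*Proof.* The densities in step 3 are valid because $h_f$ has mean zero and $|h_f|\le B$. In either sampling scheme, (1) gives

$$\mathbb EF(P)=\text{const}+|\hat\rho_\lambda(N)|\,h_f(P)/B.$$

By Hölder continuity, a net of $(1/\varepsilon)^{O(N)}$ points determines $F$ and $\mathbb EF$ to within $\varepsilon/8$. By Hoeffding's inequality, each net point has $|F-\mathbb EF|\le\varepsilon/4$ except with probability $e^{-\Omega(N/\varepsilon)}$. Hence $\sup|F-\mathbb EF|\le\varepsilon/2$ with probability $1-o(1)$.

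We implement step 3 by rejection from the uniform measure, which accepts with probability $1/2$. With $O(\log M)$ bits of precision, the procedure can be coupled to the exact one so that, with probability $1-o(1)$, all acceptance decisions agree and rounding changes $F$ uniformly by at most $\varepsilon/2$.

Every $\varepsilon$-average $P$ is then a $3\varepsilon$-minimizer of $\mathbb EF$, and hence a $(1/B)$-minimizer of $h_f$. If all angles between $\hat P$ and $P$ are at most $\pi/10$, then

$$\|(\hat P-P)E\|_F\le\sqrt2\sin(\pi/10)<0.44.$$

By Lemma 6(ii), the output is correct whenever step 4 succeeds. ∎

**Lemma 8 (constraints).** *Fix integers $2\le q\le d$ and a finite list of rational polynomials of degree at most $d$ in at most three variables. Consider systems of equations $v_j(z)=0$ over $z\in\{0,\dots,q-1\}^{n-2}$, where each $v_j$ is a listed polynomial applied to some of the variables. For some constant $a$, their solvability reduces in polynomial time to $\mathrm{Gap}(d,a)$ with the same $n$.*

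*Proof.* There are $O(n^3)$ distinct equations. On the unit sphere in the variables $y_0,\dots,y_{n-2}$, put

$$f(y)=\sum_{i\ge1}\prod_{k=0}^{q-1}(y_i-ky_0)^2+\sum_jy_0^{2d}\,v_j(y_1/y_0,\dots,y_{n-2}/y_0)^2.$$

A solution $z$ gives a zero of $f$ proportional to $(1,z)$.

Conversely, suppose that $f(y)<n^{-a}$. Each $y_i$ is within $n^{-a/(2q)}$ of $z_iy_0$ for some $z_i\in\{0,\dots,q-1\}$. For large $a$ and $n$, this forces $|y_0|\ge1/(2q\sqrt n)$ and $y_i/y_0=z_i+o(1)$ uniformly in $i$. An equation violated by $z$ would contribute $\Omega(n^{-d})$ to $f(y)$. For $a>d$ this is impossible, so $z$ is a solution. ∎

### A.1 Proof of Theorems 1 and 3

*Upper bounds.* Theorem 1(a) is an approximate eigendecomposition of $\frac1M\sum_mP_m$.

For Theorem 1(b), the conditions $U^\top U=I$ and $F(UU^\top)\le t$ involve a bounded number of polynomials of bounded degree in $NK$ variables. One can decide their feasibility, and approximate a feasible point, in time $2^{O(N)}$ times a polynomial in the bit length and the number of digits requested (Basu et al., 2006, Chapter 13). Bisection on $t$ gives an $\varepsilon$-average.

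*Choice of parameters.* In the lower bounds we will know that some triple $(N,\lambda,\sigma)$ in a list of size $O(n)$ satisfies the hypothesis of Lemma 7, but not which one. We try them all. For each triple, we amplify Algorithm 1 by majority vote and use it to construct a satisfying assignment one bit at a time, by adding constraints that fix the bits. We accept only if some resulting assignment satisfies the original instance. A good triple finds an assignment with high probability if one exists, and a bad triple cannot cause a false acceptance.

*Theorem 3 and the lower bound in Theorem 1(b).* Take $N=2nK$. Lemma 2 provides a partition of bounded size with $|\lambda|\ge2$, and we may take $\mu=n^{-O(1)}$. Then $M$ and $1/\varepsilon$ are polynomial in $n$.

Positive 1-in-3 SAT is NP-complete. It is a system as in Lemma 8 with $q=d=2$, using the polynomials $z_1+z_2+z_3-1$, $z_1$ and $z_1-1$. A polynomial-time averaging algorithm would therefore put it in BPP.

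*Theorem 1(c).* Suppose that rough averages can be computed in time $(2^NM/\varepsilon)^{C_0}$. Fix an integer $b\ge1$, and put $q=2^b$ and $d=3q$.

Given a 3-CNF formula on $v$ variables, group the variables into $n-2=\lceil v/b\rceil$ blocks of $b$ bits. Encode each block as a number in $\{0,\dots,q-1\}$. By interpolation, each bit is a polynomial of degree less than $q$ in its block. Each clause is therefore an equation of degree at most $d$ in at most three blocks, and Lemma 8 applies.

Apply Lemma 1 with $2nK$ in place of $n$. It gives a good triple with $N\le2\kappa nK$, $d\le|\lambda|\le d'$ and $\mu=e^{-2\kappa nK}$. For fixed $b$ and large $n$, the factors polynomial in $n$ are at most $2^n$. Thus $2^N$, $M$ and $1/\varepsilon$ are all at most $2^{C_1n}$, where $C_1$ does not depend on $b$.

We have decided 3-SAT in time $O(2^{C_2v/b})$, with $C_2$ independent of $b$. Since $b$ is arbitrary, ETH fails. ∎

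### A.2 Proof of Theorem 2

(a) The loss is a polynomial in the power sums $\operatorname{tr}((PQ)^j)$. It therefore has degree at most $d$ in the entries of $Q$, with coefficients $N^{O(1)}$ uniformly in $P$. Each agent rounds its $O(N^{2d})$ monomials to precision $\varepsilon/N^{O(1)}$. The agents sum these exactly along a spanning tree, using $O(\log(NM/\varepsilon))$ bits per monomial and link. The root then knows $F$ uniformly to within $\varepsilon/3$ and minimizes it locally.

(b), (c) Let Alice and Bob hold families $\mathcal A$ and $\mathcal B$ of $2d$-element subsets of $\{1,\dots,n-2\}$. Deciding whether the families intersect, with success probability $0.6$, requires $\Omega\big(\binom{n-2}{2d}\big)$ bits (Kalyanasundaram & Schnitger, 1992).

On the unit sphere in $y_0,\dots,y_{n-2}$, write $y^S=\prod_{i\in S}y_i$ and put

$$p(y)=\sum_{i\ge1}(y_i^2-y_0y_i)^2+\Big(\sum_{i\ge1}y_i-2d\,y_0\Big)^2,\qquad \phi(y)=2y_0^{2d}-\sum_{S\in\mathcal A}y^S-\sum_{S\in\mathcal B}y^S.$$

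The zero set $\mathcal Y$ of $p$ consists of the points $\pm(e_0+\mathbf 1_S)/\sqrt{2d+1}$ with $|S|=2d$.

For any $y$, each $y_i$ is within $p(y)^{1/4}$ of $0$ or of $y_0$. If $p(y)\le n^{-8}$ and $n$ is large, then $|y_0|\ge1/(2\sqrt n)$, and the last term of $p$ forces exactly $2d$ coordinates to be near $y_0$. It follows that $\operatorname{dist}(y,\mathcal Y)\le n^{O(1)}p(y)^{1/4}$ for all $y$.

At the points of $\mathcal Y$ indexed by $S$,

$$\phi=(2d+1)^{-d}\big(2-\mathbf 1[S\in\mathcal A]-\mathbf 1[S\in\mathcal B]\big).$$

By Lemma 3, for some $\Lambda=n^{O(1)}$ and some constant $a$, the form $f=\Lambda p+\phi$ is a YES instance of $\mathrm{Gap}(d,a)$ if the families intersect, and a NO instance otherwise. Moreover $f=(f_1+f_2)/2$, where Alice knows $f_1$, Bob knows $f_2$, and both have coefficients bounded by $n^a$.

Given a protocol and a bisection, Alice draws the data of one half using $h_{f_1}$, and Bob draws the data of the other half using $h_{f_2}$. They simulate the protocol, exchanging only the bits that cross the bisection, and one more bit announces the answer. For a good triple $(N,\lambda,\sigma)$, Lemma 7 shows that this decides intersection. So $\Omega(n^{2d})$ bits cross the bisection.

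For (b), take $n=\lfloor N/(2K)\rfloor$. Lemma 2 gives a good triple with $\mu=N^{-O(1)}$, so $M,1/\varepsilon\le N^{O(1)}$. For (c), Lemma 1 gives, for every large $n$, a good triple with $2nK\le N\le2\kappa nK$ and $\mu=e^{-O(N)}$. So $M,1/\varepsilon\le2^{O(N)}$. In both cases $n=\Theta(N)$. ∎

### A.3 Proof of Proposition 4

Let the unit vectors $u_m$ span the data lines, and put $\varphi(t)=e^{-1/t^2}$. We must maximize $G(x)=\frac1M\sum_m\varphi(\langle x,u_m\rangle)$ on the unit sphere. Let $x_*$ be a maximizer. Its value satisfies $G_*\ge G(u_1)\ge1/(eM)$.

Put $L=3+\log M$ and $\bar\varphi=\varphi+e^{-L}$. Treating the cases $t^{-2}\le L$ and $t^{-2}>L$ separately gives

$$|\varphi'|\le2L^{3/2}\bar\varphi,\qquad\varphi''\le4L^3\bar\varphi.\tag{6}$$

Also $\frac1M\sum_m\bar\varphi(\langle x_*,u_m\rangle)\le2G_*$.

At the maximizer, $\nabla G(x_*)=\nu x_*$. Since $t\varphi'(t)=2\varphi(t)/t^2$, the multiplier satisfies $2G_*\le\nu\le1$. By (6), $x_*=\sum_m\alpha_mu_m$ with $\sum_m|\alpha_m|\le2L^{3/2}$.

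We now use Maurey's sampling argument; see Lee et al. (2021) for related work on modes of kernel density estimates. Let $k=\lceil4L^6\rceil$ and $\delta=L^{-3/2}$. Some average $y$ of $k$ points from $\{0,\pm2L^{3/2}u_m\}$ lies within $2L^{3/2}/\sqrt k\le\delta$ of $x_*$. We enumerate all $(2M+1)^k$ candidates for $y$.

Consider a correct candidate. By (6), each $\bar\varphi(\langle x,u_m\rangle)$ varies by at most a constant factor on the ball of radius $2\delta$ about $y$. So on that ball, for an absolute constant $C$,

$$\nabla^2G\preceq H:=\frac{CL^3}M\sum_m\bar\varphi(\langle y,u_m\rangle)\,u_mu_m^\top,\qquad\operatorname{tr}H=O(L^3G_*).$$

Thus $H\preceq G_*I$ on the orthogonal complement of its leading $r=O(L^3)$ eigenvectors. Within the ball, the function $G(x)-\frac\nu2\|x\|^2$ is $G_*$-strongly concave along this complement, and $x_*$ is a critical point.

We guess $\nu$ and the $r$ leading coordinates of $x_*$ on a grid of mesh $(\varepsilon/M)^{C'}$. For each guess, we run polynomial-time convex optimization on the corresponding slice of the ball. For the closest guess, the slice contains a point near $x_*$ at which the gradient is of the order of the guessing error. By strong concavity, the maximizer on the slice is within $O(M)$ times that error of $x_*$.

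We normalize all the resulting vectors and return the best. Since $G$ is $O(1)$-Lipschitz, this is an $\varepsilon$-average when $C'$ is large enough. The total number of guesses is $\exp(\log^{O(1)}(M/\varepsilon))$. ∎
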